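# Noise Levels at Which Deconvolution Keeps the Error-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density with bounded $m$th derivative can be estimated at the error-free rate from data contaminated at a noise level of order $h_n=n^{-1/(2m+1)}$. We study how far this result of Fan can be improved when the error distribution is known but arbitrary. Under pointwise loss, and for errors without a singular continuous component, Fan's condition is necessary exactly when the atoms of the error have no convolution inverse in $\ell_{2m+2}$. Under the same loss, and for every error distribution, if a level $h_n^a$ with $a<1$ preserves the rate, then so does every *larger* level. For each $0\le a<1$ we construct an error distribution for which the rate is lost precisely between $h_n$ and $h_n^a$. These examples are valid under both pointwise and weighted $L_p$-loss, $1\le p<\infty$.

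*AMS subject classification.* Primary 62G20. Secondary 62G07.

*Key words and phrases.* Deconvolution, noise level, minimax risk, convolution inverse, Riesz product.

## 1. Introduction

Suppose that we observe $n$ independent copies of
$$Y=X+\sigma\varepsilon ,$$
where $X$ and $\varepsilon$ are independent. The noise level $\sigma>0$ and the distribution $G$ of $\varepsilon$ are known, and $\phi$ is the characteristic function of $\varepsilon$. The density $f$ of $X$ belongs to the class $\mathcal C=\mathcal C_{m,B}$ of densities on $\mathbb R$ whose $(m-1)$th derivative is Lipschitz with constant $B$. Here $m\ge1$ is an integer.

Without errors the optimal rate is $h_n^m$, where $h_n=n^{-1/(2m+1)}$. With supersmooth errors and fixed $\sigma$ it is logarithmic (Carroll and Hall (1988), Fan (1991)). Fan (1992) therefore asked how large $\sigma=\sigma_n$ may be if the error-free rate is to be kept. He showed that
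$$\sigma_n=O(h_n) \tag{1.1}$$
suffices. We ask when (1.1) is necessary, and what happens beyond it when it is not.

Define the normalized minimax risks
$$r_n(\sigma)=h_n^{-m}\inf_{\hat T}\sup_{f\in\mathcal C}\{E(\hat T-f(0))^2\}^{1/2},\qquad
r_n^{wp}(\sigma)=h_n^{-m}\inf_{\hat f}\sup_{f\in\mathcal C}E\|\hat f-f\|_{wp},$$
where $\|g\|_{wp}^p=\int|g|^pw$. Throughout, $1\le p<\infty$, and the weight $w\ge0$ is integrable and bounded away from zero on some interval. Call a sequence $\sigma_n$ **harmless** if $r_n(\sigma_n)=O(1)$.

Lemma 1 gives $r_n^{wp}\le Cr_n$, so all our upper bounds hold globally. Lower bounds concern $r_n$ unless $r_n^{wp}$ is mentioned.

Small-noise asymptotics for kernel estimators were developed further by Delaigle (2008) and van Es and Gugushvili (2010). Durot and Mukherjee (2024) give minimax bounds under Wasserstein loss. At a fixed noise level, Hesse (1995) obtained the error-free rate for partially contaminated data when $\phi$ stays away from zero. Zeros of $\phi$ are treated, again at a fixed level, by Hall and Meister (2007), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021). These works impose conditions on the decay or the zeros of $\phi$. Our general results need no such conditions. To our knowledge, the criterion of Theorem 1, the reversed monotonicity of Theorem 2, and the second thresholds of Theorem 5 are new.

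Section 2 determines when (1.1) is necessary. Section 3 describes the harmless levels beyond it, and Section 4 gives examples with a second threshold. Section 5 contains remarks, and Section 6 the proofs.

## 2. Necessity of Fan's Condition

An **$\ell_q$-inverse** of $\varepsilon$ is a function $\psi:\mathbb R\to\mathbb R$ such that
$$\sum_{x\in\mathbb R}|\psi(x)|^q<\infty,\qquad E\psi(x+\varepsilon)=1\{x=0\}\quad\text{for all }x. \tag{2.1}$$
Such a function has countable support. Its existence therefore depends only on the atoms of $G$, and a distribution without atoms has none.

**Theorem 1.**

*(a) If $\varepsilon$ has an $\ell_{2m+2}$-inverse, there are finite numbers $s_n$ such that every sequence $\sigma_n\ge s_n$ is harmless.*

*(b) If it has none, every bounded harmless sequence satisfies (1.1). If, in addition, $G$ has no singular continuous component, every harmless sequence satisfies (1.1).*

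*(c) If $\varepsilon$ has no $\ell_2$-inverse, every harmless sequence tending to zero satisfies (1.1).*

*(d) If $G$ has no atoms, (b) also holds with $r_n^{wp}$ in place of $r_n$.*

Thus, in the absence of a singular continuous component, (1.1) is necessary if and only if there is no $\ell_{2m+2}$-inverse. In particular it is necessary, under all the losses considered, for every error with a density.

The dependence of the criterion on $m$ is real.

**Example 1.** Let $\varepsilon$ be uniform on the five points $0,\pm1,\pm\sqrt2$. It has an $\ell_q$-inverse exactly when $q>4$. Hence (1.1) is necessary for $m=1$, but not for any $m\ge2$.

The restriction on the singular component cannot be dropped.

**Example 2.** For each $m$, there is a distribution without atoms for which some sequence $\sigma_n\to\infty$ is harmless.

## 3. Noise Levels Beyond the Threshold

One might expect (1.1) to be replaced, for favorable errors, by $\sigma_n=O(h_n^a)$ with a critical exponent $a<1$. The inequality in fact goes the other way. At a given ratio of noise level to bandwidth, the problem with the larger noise level is the easier one, up to a constant.

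**Theorem 2.** *Let $A\ge1$. For every $G$, if*
$$\sigma'\le A\sigma\qquad\text{and}\qquad A^{-1}\le\frac{\sigma'/h_{n'}}{\sigma/h_n}\le A,$$
*then $r_n(\sigma)\le C\,r_{n'}(\sigma')$, where $C$ depends only on $m,B,A$.*

**Corollary 1.** *If $h_n^a$ is harmless for some $a<1$, then so is every sequence with $\liminf\sigma_n/h_n^a>0$.*

To locate the harmless levels, put
$$\lambda(\sigma)=E\min(1,\sigma|\varepsilon|),\qquad V(U)=\frac1U\int_0^U\frac{du}{|\phi(u)|^2}.$$

**Theorem 3.** *There are positive constants $c,C$, depending only on $m,B$, such that for all $G,n,\sigma$,*
$$h_n^m r_n(\sigma)\ge c\min\left\{T^{-m},\Big(\frac1n\int_0^T\frac{dt}{|\phi(\sigma t)|^2+\lambda(\sigma)^2}\Big)^{1/2}\right\}\qquad(T\ge1), \tag{3.1}$$
$$h_n^m r_n(\sigma)\le C\left\{T^{-m}+\Big(\frac1n\int_0^T\frac{dt}{|\phi(\sigma t)|^2}\Big)^{1/2}\right\}\qquad(T>0). \tag{3.2}$$

Inequality (3.2) is the usual bound for the estimator of Stefanski and Carroll (1990). Taking $T=\delta/h_n$ with $\delta$ small shows that (1.1) suffices for every $G$. The new part is (3.1). Its extra term resembles the ridge of Hall and Meister (2007), but here it occurs in a lower bound and is fixed by the noise level.

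**Corollary 2.** *A sequence with $\lambda(\sigma_n)=o(h_n^{1/2})$ is harmless if and only if $\limsup_nV(\delta\sigma_n/h_n)<\infty$ for some $\delta>0$.*

**Corollary 3.** *For every $G$ the following are equivalent.*

*(i) $\sup_{U>0}V(U)<\infty$.*

*(ii) Every sequence is harmless.*

*(iii) For some $s_n$ with $s_n/h_n\to\infty$, every sequence $\sigma_n\le s_n$ is harmless.*

*If $E|\varepsilon|^\gamma<\infty$ for some $\gamma\in(1/2,1]$, they are also equivalent to:*

*(iv) The sequence $h_n^a$ is harmless for some $a\in(1/(2\gamma),1)$.*

So, as an upper limit on the noise, (1.1) either cannot be enlarged at all or can be removed altogether. In the first case, for errors with a finite mean, no level $h_n^a$ with $1/2<a<1$ is harmless.

## 4. A Second Threshold

The rate can return at $h_n^{1/2}$ in a simple model of partial contamination.

**Theorem 4.** *Suppose that $\varepsilon=0$ with positive probability, that the rest of its distribution has a density, and that $E\varepsilon^2<\infty$. Suppose that $\phi$ has real zeros, all of them simple. Then, uniformly in $\sigma>0$ and large $n$, both $h_n^mr_n(\sigma)$ and $h_n^mr_n^{wp}(\sigma)$ are of exact order*
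$$h_n^m+\min\{\sigma^m,\ n^{-1/2}\sigma^{-1}\}. \tag{4.1}$$

For example, let $\varepsilon$ be zero with probability $1/10$ and uniform on $[-1,1]$ otherwise. Then $\phi(u)=0.1+0.9\sin u/u$ has exactly two positive zeros. They lie in $(\pi,2\pi)$ and are simple.

In (4.1) the risk leaves the error-free order at $\sigma\asymp h_n$. It peaks at $n^{-m/(2m+2)}$ when $\sigma\asymp n^{-1/(2m+2)}$, and returns to the error-free order at $\sigma\asymp h_n^{1/2}$. The exponent at which it returns can be prescribed.

**Theorem 5.** *For each $0\le a<1$ there is a symmetric error distribution such that, for every $m$ and $B$, a sequence $\sigma_n$ is harmless if and only if*
$$\min\{\sigma_n/h_n,\ h_n^a/\sigma_n\}=O(1). \tag{4.2}$$
*Condition (4.2) is also equivalent to $r_n^{wp}(\sigma_n)=O(1)$. The error has all moments if $a\le1/2$, and all moments of order less than $1/(2a)$ if $a>1/2$.*

In particular, the exponent $1/(2\gamma)$ in Corollary 3 cannot be lowered.

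## 5. Further Remarks

**Remark 1.** Here is an informal reason for Theorem 2. A perturbation of $f$ on a unit interval occupies a band of width at least about $\sigma$ in the argument of $\phi$. It can hide in a narrow dip of $|\phi|$ only when $\sigma$ is small.

**Remark 2.** We do not claim Theorem 2 or the general criteria for a fixed weighted $L_p$-loss. Nor do we estimate the numbers $s_n$ in Theorem 1(a), which may grow quickly.

## 6. Proofs

### 6.1. Preliminary lemmas

Let $G_\sigma$ be the distribution of $\sigma\varepsilon$, and let $\mathbf 1_t$ be the indicator of $[-t,t]$. Write $h=h_n$ and $d_H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We fix the following functions.

- $g_0$ is a normal density with $|g_0^{(m)}|\le B/2$, and $F_0\ge\mathbf 1_2$ is a multiple of $g_0$.
- $H$ is smooth, with $\mathbf 1_{1/2}\le H\le\mathbf 1_1$.
- $K$ is a continuous kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$. We put $K_t=K(\cdot/t)/t$.

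The class $\mathcal C$ is convex, translation invariant, and closed under convolution with probability measures.

For $f\in\mathcal C$, Taylor's formula gives $|K_t*f-f|\le Ct^m$. Hence $f(x)\le C_1t^{-1}\int_{x-t}^{x+t}f+C_1t^m$. With $t(x)=\{f(x)/(2C_1)\}^{1/m}$, it follows that
$$\int_{x-t(x)}^{x+t(x)}f\ge t(x)^{m+1}. \tag{6.1}$$
In particular $t(x)\le1$, and $\mathcal C$ is uniformly bounded. So are the first derivatives of its members, by the Landau–Kolmogorov inequality.

For real $N>0$ define
$$\omega_N(\sigma)=\sup\{f_1(0)-f_2(0):\ f_1,f_2\in\mathcal C,\ d_H^2(G_\sigma*f_1,G_\sigma*f_2)\le1/N\}.$$
Replacing $f_1$ by $f_2+(f_1-f_2)/k$ and using the convexity of $d_H^2$ gives
$$\omega_{kN}\le\omega_N\le k\,\omega_{kN}\qquad(k\ge1). \tag{6.2}$$

The first lemma is essentially due to Donoho and Liu (1991). We include a proof, by the testing method of Le Cam and Birgé (1983), because the constants must not depend on $G$ or $\sigma$.

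**Lemma 1.** *We have $c\,\omega_n\le h_n^mr_n\le C\omega_n$ with absolute constants. Also $r_n^{wp}\le C_{w,p}\,r_n$.*

*Proof.* The lower bound is the two-point bound. For the upper bound we use the following result (Le Cam (1986), Section 16.4). If two convex sets of densities are at squared Hellinger distance at least $d$, some test based on $n$ observations has both error probabilities at most $2e^{-nd/2}$.

Partition $\mathcal C$ into the finitely many nonempty convex sets $\mathcal C_i=\{i\omega_n\le f(0)<(i+1)\omega_n\}$. For $|i-j|\ge2$, (6.2) shows that the corresponding sets of densities of $Y$ have $d\ge(|i-j|-1)/n$. Run one test for each such pair.

Let $D_i$ be the largest $|i-j|$ for which $j$ is preferred to $i$, with $D_i=1$ if there is none. Let $\hat\imath$ minimize $D_i$. If $f\in\mathcal C_i$, then $|\hat\imath-i|\le\max(D_i,D_{\hat\imath})=D_i$, and $P(D_i\ge k)\le Ce^{-k/2}$. Therefore $E|\hat\imath\omega_n-f(0)|^p\le C_p\omega_n^p$ for every $p$. For the last assertion, apply this estimator to the data $Y_j-x$ and integrate against $w(x)$. ∎

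For $|v|\le F$ put
$$I(v,F)=\int\frac{(G_\sigma*v)^2}{G_\sigma*F},\qquad 0/0=0.$$
We shall repeatedly use
$$\Big(\sum a_i\Big)^2\Big/\sum b_i\le\sum a_i^2/b_i\qquad(b_i\ge0). \tag{6.3}$$
Its integral form gives $I(v,F)\le\int v^2/F$.

**Lemma 2.** *Suppose that*
$$|v|\le F,\qquad\int F\le A,\qquad|F^{(m)}|+|v^{(m)}|\le A,\qquad N\,I(v,F)\le A.$$
*Then $\omega_N(\sigma)\ge c\|v\|_\infty$, where $c$ depends only on $A$ and $B$. If $N=n$, then also $h_n^mr_n^{wp}(\sigma)\ge c\|v(\cdot-x_0)\|_{wp}$ for every $x_0$.*

*Proof.* Put $\delta=\min(1,B)/(4A)$. The densities
$$f_\pm=\delta(F\pm v)+\Big\{1-\delta\int(F\pm v)\Big\}g_0$$
belong to $\mathcal C$. Cauchy–Schwarz gives $(\int v)^2\le A\,I(v,F)$. The squared Hellinger distance is subadditive over the two summands, so
$$d_H^2(G_\sigma*f_+,G_\sigma*f_-)\le2\delta I+4\delta^2AI\le1/N.$$
All of this remains true when $g_0$ is translated. Sending its center to infinity makes $f_+-f_-$ converge to $2\delta v$, both pointwise and in $\|\cdot\|_{wp}$. Translation invariance and the two-point bound finish the proof. ∎

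The next lemma is a version of the regularized distance construction (Stein (1970), Chapter VI). Its intervals may overlap arbitrarily.

**Lemma 3.** *Let $x_j\in\mathbb R$ and $t_j>0$, with $\sum t_j^{m+1}\le A$. There is a smooth $F>0$ such that $F\ge t_j^m$ on $[x_j-t_j,x_j+t_j]$ for every $j$, $|F^{(m)}|\le C_m$, and $\int F\le C_m(1+A)$.*

*Proof.* The function $D(x)=\max\{e^{-|x|},\sup_j(2t_j-|x-x_j|)\}$ is positive and 1-Lipschitz. It is at least $t_j$ on the $j$th interval, and $\int D^m\le C_m(1+A)$.

Let $k$ be a smooth density supported on $[-1,1]$, and put $S_t=t^{-1}k(\cdot/t)*1_{\{D>2t\}}$. Then $S_t=1$ where $D>3t$, $S_t=0$ where $D<t$, and $|S_t^{(m)}|\le Ct^{-m}$. The function
$$F=3^m\int_0^\infty mt^{m-1}S_t\,dt$$
therefore satisfies $D^m\le F\le3^mD^m$ and $|F^{(m)}|\le C\int_{D/3}^Ddt/t\le C_m$. ∎

### 6.2. Proof of Theorem 1

**Part (a).** Fix $n$, and choose a finite set $S$ outside which $|\psi|\le h^{m+1}$. Estimate $f(0)$ by the sample mean of $\Psi(Y_j)$, where
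$$\Psi(y)=\sum_{z\in S}\psi(z)K_h(y-\sigma z).$$

Let $\Lambda$ be the finite signed measure $\sum_{z\in S}\psi(z)\mathcal L(\varepsilon-z)-\delta_0$. Then
$$E\Psi(x+\sigma\varepsilon)-K_h(x)=\int K_h(x+\sigma u)\,\Lambda(du).$$
By (2.1), $\Lambda\{u\}=-E(\psi1_{S^c})(\varepsilon-u)$. So every atom of $|\Lambda|$ has mass at most $h^{m+1}$, and all sufficiently short intervals have $|\Lambda|$-measure at most $2h^{m+1}$. For all sufficiently large $\sigma$, the last display is thus at most $Ch^m$ in absolute value, uniformly in $x$. The bias is $O(h^m)$.

Take $\sigma$ also so large that the points $\sigma z$, $z\in S$, are more than 4 apart. Let $M_z$ be the maximum of $G_\sigma*f$ on $[\sigma z-h,\sigma z+h]$. Applying (6.1) to $G_\sigma*f\in\mathcal C$ gives $\sum M_z^{(m+1)/m}\le C$. By Hölder's inequality,
$$E\Psi(Y)^2\le Ch^{-1}\sum_{z\in S}\psi(z)^2M_z\le Ch^{-1}\|\psi\|_{2m+2}^2 .$$
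The variance of the estimator is $O(1/(nh))=O(h^{2m})$.

**Parts (b) and (c).** Suppose that (1.1) fails. Pass to a subsequence along which $\sigma/h\to\infty$ and $\sigma$ is either bounded or tends to infinity. We show that $r_n\to\infty$ along it.

Let $q=2m+2$ in (b) and $q=2$ in (c), and let $q'$ be the conjugate exponent. Write $\mu(x)=P(\varepsilon=x)$. If $|\nu(0)|\le C\|\mu*\nu\|_{q'}$ held for all finitely supported $\nu$, the Hahn–Banach theorem would give an $\ell_q$-inverse. So, for any fixed $\eta\in(0,1)$, there is a function $\nu$ with finite support $Z$ such that
$$\|\nu\|_\infty=1,\qquad\|\mu*\nu\|_{q'}\le\eta .$$

Put $L=\eta^{-2/(2m+1)}$ and $b=Lh$, so that $\eta^2b^{2m+1}=1/n$. Define
$$v(x)=b^m\sum_{z\in Z}\nu(z)H\Big(\frac{x-\sigma z}b\Big),\qquad F_2(x)=\frac1{|Z|}\sum_{z\in Z}F_0(x-\sigma z).$$
For large $n$ the bumps are disjoint, $\|v\|_\infty=b^m$, $|v^{(m)}|\le C$, and $|v|\le F_2$.

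Write $G=G^1+G^2+G^c$, where $G^c$ is the continuous part. Here $G^1$ consists of finitely many atoms, including a largest one, and the remaining atoms $G^2$ have total mass at most $\eta^2/|Z|^2$. We take $F=F_1+F_2$, with $F_1$ chosen below. By (6.3), $I(v,F)$ is at most the sum of the corresponding integrals for the three parts.

*The small atoms.* Their contribution is at most $\eta^2|Z|^{-2}\int v^2/F_2\le2/n$.

*The continuous part.* By (6.3) its contribution is at most $|Z|^2b^{2m}J$, where, for $b\le1/2$,
$$J=\int\frac{(G^c_\sigma*\mathbf 1_b)^2}{G^c_\sigma*\mathbf 1_2}\le2b\int\frac{G^c[x-2b/\sigma,\,x+2b/\sigma]}{G^c[x-1/\sigma,\,x+1/\sigma]}\,G^c(dx). \tag{6.4}$$
The last ratio is at most one. If $\sigma$ is bounded, it tends to zero on the support of $G^c$, since $b/\sigma\to0$ and $G^c$ has no atoms. If $\sigma\to\infty$, then $G^c$ has a density by assumption. The ratio is then asymptotic to $2b$ for $G^c$-almost every $x$, by Lebesgue's differentiation theorem. In both cases $J=o(b)$, and the contribution is $o(1/n)$.

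*The large atoms.* If there are no atoms, take $F_1=0$. Otherwise let $z_*$ be the chosen largest atom, let $\mu^1$ be the mass function of $G^1$, and put $e=\mu^1*\nu$. Then $e$ has finite support, $\|e\|_{q'}\le2\eta$, and
$$G^1_\sigma*v(x)=b^m\sum_ye(y)H\Big(\frac{x-\sigma y}b\Big).$$
These bumps too are disjoint for large $n$.

In (c), take $F_1=F_0$. Since $\sigma\to0$, eventually $G^1_\sigma*F_1\ge\mu(z_*)$ on all the bumps. The contribution is at most $Cb^{2m+1}\|e\|_2^2\le C/n$.

In (b), put $t_y=(|e(y)|/\eta)^{2/(2m+1)}$ on the support of $e$. Since $q'=(2m+2)/(2m+1)$, we have $\sum t_y^{m+1}=\|e/\eta\|_{q'}^{q'}\le4$. Take $F_1$ from Lemma 3, with centers $\sigma(y-z_*)$ and radii $t_y$. Once $b\le\min t_y$, we have $G^1_\sigma*F_1\ge\mu(z_*)t_y^m$ on the bump at $\sigma y$. The contribution is at most
$$Cb^{2m+1}\sum_y\frac{e(y)^2}{t_y^m}=Cb^{2m+1}\eta^2\sum_yt_y^{m+1}\le\frac Cn .$$

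Thus Lemma 2 applies for large $n$, with $A$ independent of $\eta$. It gives $\liminf r_n\ge cL^m$. Now let $\eta\to0$.

**Part (d).** Use the same subsequence, and let $b=Lh$ with $L$ fixed. Fill a bounded interval on which $w$ is bounded below with order $1/b$ disjoint intervals $[x_j-b,x_j+b]$. For a small constant $\delta$ and large $n$, the densities
$$f_\theta(x)=g_0(x)+\delta b^m\sum_j\theta_jH'\Big(\frac{x-x_j}b\Big),\qquad\theta_j=\pm1,$$
lie in $\mathcal C$ and exceed $g_0/2$. By (6.4), changing one sign moves $G_\sigma*f_\theta$ by at most $Cb^{2m}J=o(1/n)$ in $d_H^2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the $L_1$-risk on the interval below by $cb^m$. Hence $\liminf r_n^{wp}\ge cL^m$ for every $L$. ∎

### 6.3. Proofs for Examples 1 and 2

**Example 1.** We follow the classical analysis of the planar Helmholtz equation. Identify $\mathbb Z+\sqrt2\,\mathbb Z$ with $\mathbb Z^2$. It suffices to consider (2.1) on this group. Put
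$$P(\theta)=(1+2\cos\theta_1+2\cos\theta_2)/5.$$
For $|s|\le1/10$ the curves $P=s$ on the torus are regular. Their curvature is a nonzero multiple of $(\cos\theta_1+\cos\theta_2)(1-\cos\theta_1\cos\theta_2)$, and so does not vanish. Put
$$A_j(s)=\int_{P=s}e^{ij\cdot\theta}\,|\nabla P|^{-1}d\ell .$$
Stationary phase (Stein (1993), Chapter VIII) gives $|A_j(s)|\le C(1+|j|)^{-1/2}$ uniformly in $s$. Differentiation gives $|A_j'(s)|\le C(1+|j|)$.

The function $\psi(j)=(2\pi)^{-2}\,\mathrm{p.v.}\!\int e^{ij\cdot\theta}P^{-1}d\theta$ satisfies the identity in (2.1). Split the integral by a smooth even cutoff in $P$. The part away from $P=0$ decays rapidly in $j$. The other part is at most
$$C\int_0^{1/10}|A_j(s)-A_j(-s)|\,\frac{ds}s=O(|j|^{-1/2}\log|j|).$$
So $\psi\in\ell_q$ for $q>4$.

Conversely, $\nu_0(j)=A_j(0)/A_0(0)$ satisfies $\mu*\nu_0=0$. For $k\ge2$ let $\nu_k(j)=\nu_0(j)H(|j|/8^k)$. The functions $\mu*\nu_k$ are $O(8^{-3k/2})$ and are supported on disjoint annuli with $O(8^{2k})$ points. Their $\ell_{4/3}$-norms are therefore bounded. The average $\nu$ of $M$ of the $\nu_k$ has $\nu(0)=1$ and $\|\mu*\nu\|_{4/3}=O(M^{-1/4})$. An $\ell_4$-inverse would give $1=\sum\psi\cdot(\mu*\nu)\to0$, which is impossible. ∎

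**Example 2.** We build a Cantor set. At stage $n$ choose $2^n$ points $z_{n,i}$, two in the interior of each interval of the preceding stage, so that the differences $z_{n,i}-z_{n,j}$, $i\ne j$, are all distinct. Choose $\sigma_n\ge n$ so that these differences, multiplied by $\sigma_n$, are more than 4 apart. Surround the points by disjoint closed intervals of radius at most $h_n^m/\sigma_n$, nested in the preceding ones. Let $G$ give mass $2^{-n}$ to each interval of stage $n$. It has no atoms.

Write $\sigma_n\varepsilon=\sigma_nz_{n,\iota}+\zeta$, where the index $\iota$ is uniform and $|\zeta|\le h^m$. Use the sample mean of
$$\sum_iK_h(Y-\sigma_nz_{n,i})=K_h(X+\zeta)+\sum_{i\ne\iota}K_h\big(X+\zeta+\sigma_n(z_{n,\iota}-z_{n,i})\big).$$
Given $X$, at most one ordered pair $(\iota,i)$ can contribute to the last sum. Its second moment is therefore at most $C2^{-n}h^{-2}$. The density of $X+\zeta$ is in $\mathcal C$ and is within $Ch^m$ of $f$. So the usual kernel bounds give risk $O(h^m)$. ∎

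### 6.4. Proofs of Theorem 2 and Corollary 1

Take $f_1,f_2$ admissible in the definition of $\omega_n(\sigma)$. Put $f=(f_1+f_2)/2$ and $v=(f_1-f_2)/2$. Then $|v|\le f$ and $I(v,f)\le1/n$.

Apply Vitali's covering lemma to the nondegenerate intervals in (6.1). It gives a disjoint subfamily, with centers $x_j$, such that whenever $f(x)>0$, some $j$ has $t(x)\le2t(x_j)$ and $|x-x_j|\le3t(x_j)$. By (6.1), $\sum t(x_j)^{m+1}\le1$. Taking $t_j$ to be a suitable constant multiple of $t(x_j)$, we obtain
$$f(x)\le\sup_jt_j^m\,1\{|x-x_j|\le t_j\},\qquad\sum t_j^{m+1}\le C.$$

Let $\kappa=\sigma/\sigma'\ge1/A$. Apply Lemma 3 with centers $x_j/\kappa$ and radii $At_j$. The resulting $F$ satisfies $F(x)\ge A^mf(\kappa x)$. Its integral and $m$th derivative are bounded independently of $\kappa$.

The function $\tilde v(x)=\kappa^{-m}v(\kappa x)$ satisfies $|\tilde v|\le F$ and $|\tilde v^{(m)}|\le B$. A change of variables gives
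$$\int\frac{(G_{\sigma'}*\tilde v)^2}{G_{\sigma'}*F}\le\kappa^{-2m-1}\int\frac{(G_\sigma*v)^2}{G_\sigma*f}\le\frac1N,\qquad N=n\kappa^{2m+1}.$$
By Lemma 2, $\omega_N(\sigma')\ge c\kappa^{-m}\omega_n(\sigma)$. The hypotheses give $N\asymp n'$ and $h_n/\kappa\asymp h_{n'}$. The theorem follows from (6.2) and Lemma 1.

For the corollary, put $U_n=\sigma_n/h_n\to\infty$. For large $n$ choose $n'$ with $U_n\le h_{n'}^{a-1}\le2U_n$. Since $U_n\ge ch_n^{a-1}$, we have $h_{n'}\le Ch_n$. Hence $\sigma'=h_{n'}^a\le2U_nh_{n'}\le C\sigma_n$, and Theorem 2 applies. ∎

### 6.5. Proofs of Theorem 3 and its corollaries

**Upper bound.** Let $K^*$ have a Fourier transform $\phi_*$ that is smooth, even, supported on $[-1,1]$, and equal to one near zero. If the integral in (3.2) is finite, put
$$\Psi(y)=\frac1{2\pi}\int e^{ity}\frac{\phi_*(t/T)}{\phi(\sigma t)}\,dt. \tag{6.5}$$
Then $E\Psi(x+\sigma\varepsilon)=TK^*(Tx)$. The sample mean of $\Psi(Y_j)$ has bias $O(T^{-m})$ and variance at most $C\|\Psi\|_2^2/n$. Plancherel's identity gives (3.2).

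**Lower bound.** Write $\lambda=\lambda(\sigma)$, and let $W$ be the integral in (3.1). Put
$$\rho(x)=\frac1W\int_0^T\frac{\cos tx}{|\phi(\sigma t)|^2+\lambda^2}\,dt.$$
Then $\rho(0)=1$, $|\rho^{(j)}|\le T^j$, and
$$\|G_\sigma*\rho\|_2^2+\lambda^2\|\rho\|_2^2=\pi/W. \tag{6.6}$$
Take $v=\alpha H\rho$, with $\alpha=\min\{T^{-m},(W/n)^{1/2}\}$. By Lemma 2 it suffices to find $F\ge\mathbf 1_1$, with bounded integral and $m$th derivative, such that $I(H\rho,F)\le C/W$.

If $\lambda>1/2$, take $F=F_0$. Then $I(H\rho,F)\le\|\rho\|_2^2\le4\pi/W$.

If $\lambda\le1/2$, define the probability measure $G'(dx)=\lambda^{-1}\min(1,|x|)\,G_\sigma(dx)$, with $G'=\delta_0$ if $\lambda=0$. Take $F=F_0+G'*F_0$. Since $G_\sigma[-1,1]\ge1/2$,
$$G_\sigma*F\ge\tfrac12(\mathbf 1_1+G'*\mathbf 1_1). \tag{6.7}$$
Moreover $|H(y-x)-H(y)|\le C\min(1,|x|)\{\mathbf 1_1(y)+\mathbf 1_1(y-x)\}$. Therefore
$$|G_\sigma*(H\rho)|\le\mathbf 1_1|G_\sigma*\rho|+C\lambda\,\mathbf 1_1\,(G'*|\rho|)+C\lambda\,G'*(\mathbf 1_1|\rho|). \tag{6.8}$$
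For the last term use $\{G'*(\mathbf 1_1|\rho|)\}^2\le(G'*\mathbf 1_1)(G'*\rho^2)$. Then (6.6)–(6.8) give $I(H\rho,F)\le C/W$. ∎

**Corollary 2.** Sufficiency follows from (3.2) with $T=\delta/h$.

For necessity, suppose that $r_n(\sigma)\le A$. Choose $\delta$ with $c\delta^{-m}>A$, where $c$ is the constant in (3.1). If $h\le\delta$, then (3.1) with $T=\delta/h$ gives
$$\frac1U\int_0^U\frac{du}{|\phi(u)|^2+\lambda(\sigma)^2}\le C(A),\qquad U=\delta\sigma/h. \tag{6.9}$$
Each $u\in[0,U]$ lies in a subinterval of length $\sigma$, on which $\phi$ differs from $\phi(u)$ by at most $2\lambda$. Restricting (6.9) to this subinterval gives $|\phi(u)|+3\lambda\ge c'h^{1/2}$. If $\lambda=o(h^{1/2})$, then eventually $|\phi|\ge\lambda$ on $[0,U]$. Hence $V(U)\le2C(A)$. ∎

**Corollary 3.** By (3.2), (i) implies (ii). Clearly (ii) implies (iii) and (iv).

If (iii) holds, then $\sup_n\sup_{\sigma\le s_n}r_n(\sigma)<\infty$, as one sees by choosing nearly maximizing levels. Fix $U$, take $\sigma=Uh_n/\delta$ in (6.9), and let $n\to\infty$. Then $\lambda(\sigma)\downarrow0$, and monotone convergence gives (i).

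Under (iv), $\lambda(h^a)\le Ch^{a\gamma}=o(h^{1/2})$. By Corollary 2, $V$ is eventually bounded along $U_n=\delta h_n^{a-1}$. Now $U_n\to\infty$, $U_{n+1}/U_n\to1$, $UV(U)$ is increasing, and $V$ is bounded near zero. This gives (i). ∎

### 6.6. Proof of Theorem 4

We first record two bounds that will also be used for Theorem 5.

**Lemma 4.** *If $\phi(u_0)=0$ for some $u_0>0$, then for all sufficiently small $\sigma$,*
$$h_n^mr_n^{wp}(\sigma)\ge c\min\{\sigma^m,\ n^{-1/2}/\lambda(\sigma)\}.$$

*Proof.* Take $\rho(x)=\cos(u_0x/\sigma)$, so that $G_\sigma*\rho=0$. Inequalities (6.7) and (6.8) remain valid, and give $I(H\rho,F)\le C\lambda^2$. Apply Lemma 2 to $v=\alpha H\rho$, where $\alpha$ is the stated minimum.

It remains to bound the norm of $v$. The triangle function has a nonnegative Fourier transform, and $\rho^2$ is a cosine sum with nonnegative coefficients and constant term at least $1/4$. As $|\rho|\le1$,
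$$\int_{-d}^d|\rho|\ge\int(1-|x|/d)_+\,\rho(x)^2dx\ge d/4\qquad(d>0). \tag{6.10}$$
So a suitable translate of $v$ has weighted norm at least $c\alpha$. ∎

**Lemma 5.** *Suppose that the real zeros $z_j$ of $\phi$ have no finite accumulation point, and that, uniformly off these zeros,*
$$\frac1{\phi(u)}=\sum_j\frac{c_j1_{J_j}(u)}{u-z_j}+O(1).$$
*Here $J_j$ is an interval of length 2 whose center is within $1/2$ of $z_j$. Then*
$$r_n(\sigma)\le C+Ch_n^{1/2}\sigma^{-1}\sum_{|z_j|\le2+\sigma/h_n}|c_j|.$$

*Proof.* Use (6.5) with $T=1/h$, as a principal value. The $O(1)$ term contributes a function with squared $L_2$-norm $O(1/h)$. The $j$th pole contributes nothing unless $|z_j|\le2+\sigma/h$. In that case it contributes the convolution of $TK^*(T\cdot)$ with
$$y\mapsto\frac{c_j}{2\pi\sigma}\,\mathrm{p.v.}\!\int_{J_j}\frac{e^{iuy/\sigma}}{u-z_j}\,du.$$
This is bounded by $C|c_j|/\sigma$, because the sine integral is bounded. For the same reason the principal values converge boundedly, so $E\Psi(x+\sigma\varepsilon)=TK^*(Tx)$ still holds. The bias is $O(h^m)$, and
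$$\{E\Psi(Y)^2\}^{1/2}\le Ch^{-1/2}+C\sigma^{-1}\sum_{|z_j|\le2+\sigma/h}|c_j|.$$
Since $n^{-1/2}=h^{m+1/2}$, the result follows. ∎

In Theorem 4, $\phi$ is twice continuously differentiable and tends to $P(\varepsilon=0)>0$ at infinity. It has finitely many zeros, and Lemma 5 applies with $c_j=1/\phi'(z_j)$. So the risk is at most $C(h^m+n^{-1/2}/\sigma)$. Taking $T=\delta/\max(h,\sigma)$ in (3.2), with $\delta$ small, also bounds it by $C(h^m+\sigma^m)$. Together these give the upper bound.

The lower bound $ch^m$ holds already without errors. For small $\sigma$, Lemma 4 and $\lambda(\sigma)\le\sigma E|\varepsilon|$ give the other term of (4.1). For $\sigma$ bounded away from zero, that term is $O(h^m)$. ∎

### 6.7. Proof of Theorem 5

The case $a=1/2$ is the example following Theorem 4.

Let $\chi$ be the self-convolution of a smooth, even, nonnegative function supported on $[-1/2,1/2]$, normalized by $\chi(0)=1$. Then $\chi\ge0$ is supported on $[-1,1]$, and is the characteristic function of a symmetric, rapidly decreasing density $k$.

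**The case $1/2<a<1$.** Put $\gamma=1/(2a)$. Let $g$ be the density with characteristic function $\chi(u)e^{-|u|^\gamma}$, and take
$$G(dx)=\tfrac13\delta_0(dx)+\tfrac23g(x)(1-\cos3x)\,dx.$$
Then $\phi(u)\asymp\min\{1,\,||u|-3|^\gamma\}$ and $P(|\varepsilon|>x)=O(x^{-\gamma})$. In particular $\lambda(\sigma)\le C\sigma^\gamma$. For small $\sigma$, Lemma 4 gives
$$r_n^{wp}(\sigma)\ge c\min\{(\sigma/h)^m,\ (h^a/\sigma)^\gamma\}.$$

For the upper bound, use (6.5) with $T=1/h$. Split the integral according to whether $||t|-3/\sigma|\le1$. Since $\gamma<1$, the first part is uniformly bounded by $C(1+\sigma^{-\gamma})$. Since $2\gamma>1$, the second has squared $L_2$-norm at most $C(h^{-1}+\sigma^{-2\gamma})$. Hence $r_n(\sigma)\le C+C(h^a/\sigma)^\gamma$. As (1.1) is always sufficient, (4.2) follows.

**The case $0\le a<1/2$.** We use a Riesz product (Zygmund (1959), Chapter V) to create pairs of increasingly close zeros. Put
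$$\theta=\frac{1-2a}{2-2a}\in(0,\tfrac12],\qquad s_j=s_04^{-j\theta},\qquad b_j=\frac2{3\chi(s_j)}\qquad(j\ge1),$$
where $s_0\le1/2$ is small enough that all $b_j\le1$. Note that
$$h^{1/2}\sigma^{-1}(\sigma/h)^\theta=(h^a/\sigma)^{1-\theta}. \tag{6.11}$$

*Construction.* The functions $k(x)\prod_{j\le N}(1-b_j\cos4^jx)$ are densities. Their characteristic functions converge to
$$\sum_e\prod_j(-b_j/2)^{|e_j|}\ \chi\Big(u-\sum_je_j4^j\Big),$$
where $e$ runs over the finitely supported sequences in $\{-1,0,1\}$. The centers $\sum e_j4^j$ are distinct multiples of 4, so the summands have disjoint supports. The limit is smooth, and is therefore the characteristic function of a symmetric distribution $M$ with all moments. Let
$$G=\tfrac14\delta_0+\tfrac34M.$$
Then
$$\phi(\pm4^j+u)=\frac{\chi(s_j)-\chi(u)}{4\chi(s_j)}\qquad(|u|\le1), \tag{6.12}$$
and elsewhere $\phi\ge\frac14-\frac34\cdot\frac18>0$. Thus $\phi(4^j\pm s_j)=0$ and $|\phi'(4^j\pm s_j)|\le Cs_j$.

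*Upper bound.* Since $\chi$ is smooth and even, $\chi(u)=Q(u^2)$ with $Q\in C^2[0,1]$. The divided difference $\Delta(x,y)=\{Q(y)-Q(x)\}/(x-y)$ is Lipschitz. It is positive for $y=0$ and $0\le x\le1$, because $\chi''(0)<0$ and $\chi<1$ off the origin. For small $s_0$ it is therefore bounded away from zero when $y\le s_0^2$. Uniformly in $|u|\le1$ and $0<s\le s_0$,
$$\frac1{\chi(s)-\chi(u)}=\frac1{(u^2-s^2)\Delta(u^2,s^2)}=\frac1{2s\Delta(s^2,s^2)}\Big(\frac1{u-s}-\frac1{u+s}\Big)+O(1).$$
By (6.12), Lemma 5 applies, with coefficients $O(4^{j\theta})$ at the zeros $\pm4^j\pm s_j$. Summing a geometric series and using (6.11), we get
$$r_n(\sigma)\le C+C(h^a/\sigma)^{1-\theta}\qquad(\sigma\ge h).$$
Hence (4.2) is sufficient.

*Lower bound.* If (4.2) fails, pass to a subsequence along which $U=\sigma/h\to\infty$ and $\sigma/h^a\to0$. In particular $\sigma\to0$. Fix $L\ge1$, and choose $j$ with $U/(4L)<4^j\le U/L$. Put
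$$\beta=s_j/\sigma,\qquad\rho(x)=\cos(\beta x)\cos(4^jx/\sigma).$$
The frequencies of $\rho$ are $\pm(4^j\pm s_j)/\sigma$. Writing $\xi=\sigma\varepsilon$, we therefore have
$$E\rho(y-\xi)=0,\qquad|E\,\xi\rho(y-\xi)|\le C\sigma s_j. \tag{6.13}$$

We cut $\rho$ off at zeros of its envelope. Choose $\ell\in[1,1+\pi/\beta]$ with $\cos\beta\ell=0$. Let $\zeta$ be smooth, with $\mathbf 1_\ell\le\zeta\le\mathbf 1_{\ell+1}$ and derivatives bounded independently of $\ell$. Put
$$F_1(y)=\frac1{1+(y-\ell)^2}+\frac1{1+(y+\ell)^2}.$$

Write $\zeta(y-\xi)=\zeta(y)-\xi\zeta'(y)+R$, where $|R|\le C\xi^2$. If $R\ne0$, then $y$ and $y-\xi$ are both within $1+|\xi|$ of one of the points $\pm\ell$. In that case
$$|\rho(y-\xi)|\le\beta(1+|\xi|),\qquad F_1(y)\ge\tfrac12(1+|\xi|)^{-2}.$$
Together with (6.13) and $|\zeta'|\le CF_1$, this gives
$$|G_\sigma*(\zeta\rho)|\le C\{\sigma s_j+\beta E\xi^2(1+|\xi|)^3\}F_1\le C\sigma s_jF_1 .$$

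Now take $\alpha=(Lh)^m$, $v=\alpha\zeta\rho$ and $F=F_1+\alpha\zeta$. Then $|v|\le F$. For large $n$ we have $|v^{(m)}|+|F^{(m)}|\le C$, since the frequencies of $\rho$ are at most $2/(Lh)$ in absolute value. Also $\int F\le C$ eventually, because $1/s_j\le CU^{1/2}$ implies $\alpha\ell\le CL^mh^{m-1/2}\to0$.

Finally, $G_\sigma*F\ge F_1/4$ and $s_j\le(4L/U)^\theta$. By (6.11),
$$nI(v,F)\le Cn\alpha^2\sigma^2s_j^2\le C_L(\sigma/h^a)^{2(1-\theta)}\to0.$$
Lemma 2 thus applies for large $n$, with $A$ independent of $L$. Inequality (6.10) holds for the present $\rho$ as well. Hence $\liminf r_n^{wp}\ge cL^m$. Since $L$ is arbitrary, $r_n^{wp}\to\infty$ along the subsequence, and so does $r_n$ by Lemma 1. ∎

## References

[1] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

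[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete*, **65**, 181–237.

[3] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

[4] Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica*, **18**, 1025–1045.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, **19**, 633–667.

[6] Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

[7] van Es, B. and Gugushvili, S. (2010). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. *J. Korean Statist. Soc.*, **39**; arXiv:0807.3540.

[8] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

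[9] Fan, J. (1992). Deconvolution with supersmooth distributions. *Canad. J. Statist.*, **20**, 155–169.

[10] Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.

[11] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, **35**, 1535–1558.

[12] Hesse, C. H. (1995). Deconvolving a density from partially contaminated observations. *J. Multivariate Anal.*, **55**, 246–260.

[13] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[14] Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

[15] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

[16] Stein, E. M. (1993). *Harmonic Analysis*. Princeton Univ. Press.

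[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Zygmund, A. (1959). *Trigonometric Series*, 2nd edition. Cambridge Univ. Press.
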